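# A direct proof of strong local optimality for a bang–singular extremal in the minimum time problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Poggiolini and Stefani (2008) gave second order sufficient conditions for a normal bang–singular extremal of a single-input affine system to be a strict strong local time minimizer, the target being an integral curve of the controlled vector field. We prove their theorem by one change of variables and one Taylor expansion, with no field of extremals. We assume regularity of the bang arc, the strengthened generalized Legendre condition and coercivity of the extended second variation on the singular arc. Their condition at the junction point and their feedback hypothesis are not needed. As in the original proof, optimality is local also in the final time and along the target curve. An example shows that neither localization can be removed in general.

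**Keywords:** minimum time, bang–singular extremal, second order sufficient conditions, Goh transformation.

## 1. Introduction

Let $f_0,f_1$ be $C^\infty$ vector fields on an $n$-dimensional manifold $M$. We consider the problem of minimizing $T$ subject to

$$\dot\xi(t)=f_0(\xi(t))+u(t)f_1(\xi(t)),\qquad u(t)\in[-1,1], \tag{1}$$

$$\xi(0)=\widehat x_0,\qquad \xi(T)\in\Gamma_f:=\{\exp sf_1(\widehat x_f): s\in\mathbb R\}. \tag{2}$$

The candidate is an admissible triplet $(\widehat T,\widehat\xi,\widehat u)$ with $\widehat\xi(\widehat T)=\widehat x_f$ and with a bang–singular control: for some $\widehat\tau\in(0,\widehat T)$,

$$\widehat u\equiv u_1\in\{-1,1\}\ \text{ on }[0,\widehat\tau),\qquad |\widehat u|<1\ \text{ on }(\widehat\tau,\widehat T).$$

**Definition 1.** *The trajectory $\widehat\xi$ is a* strict strong local minimizer *if there are a neighborhood $\mathcal V$ of its graph in $\mathbb R\times M$ and $\varepsilon>0$ such that $\widehat\xi$ is the only admissible trajectory $\xi\colon[0,T]\to M$ whose graph lies in $\mathcal V$ and which satisfies*

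$$\widehat T-\varepsilon<T\le\widehat T,\qquad \xi(T)=\exp sf_1(\widehat x_f)\ \text{ for some }|s|<\varepsilon .$$

No closeness of the controls is required. The problem with fixed final point is covered by taking $s=0$.

Poggiolini and Stefani (2008) describe their notion as local in time and space, without displaying the two bounds involving $\varepsilon$. Their proof uses both: it expands in $T-\widehat T$, and it needs the arc of $\Gamma_f$ from $\xi(T)$ to $\widehat x_f$ to stay in the given neighborhood. Later papers make this explicit, see Definition 1.1 in Poggiolini and Stefani (2013) and in Stefani and Zezza (2015), where the target is also assumed to be embedded. Without either bound the theorem is false in general (Section 6). Corollary 1 gives conditions under which they can be dropped.

The original proof is Hamiltonian. It builds a Hamiltonian that dominates the maximized one and corrects it near the junction. It then finds a Lagrangian submanifold whose flow projects invertibly onto $M$, using results of Stefani (2007) and Hestenes (1951), and integrates the Poincaré–Cartan form. Strictness requires a further argument. The same method is developed in Poggiolini and Stefani (2011, 2018, 2020), Stefani and Zezza (2015) and Chittaro and Stefani (2016).

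A second line of work expands the Lagrange function directly and estimates the remainder after the linear transformation of Goh (1966), see Dmitruk (1977, 1983). The closest paper to ours in method is Aronna, Bonnans, Dmitruk and Lotito (2012), on bang–singular extremals of a Mayer problem. It deals with weak and Pontryagin minima, for which competing controls are at least $L^1$-close to the reference one.

From this second line we take the measure of a variation by the $L^2$ norm of a primitive $w$ of the control variation, and the use of the switching function to control the bang arc. We apply the Goh transformation in its nonlinear form, composing the trajectory with the flow of the controlled field as in Agrachev and Sarychev (1987). We do so on the pull-back system of Agrachev, Stefani and Zezza (1998). Three observations then give the theorem.

- Uniform closeness of the trajectories makes $w$ uniformly small, and the transformed equation contains $w$ but not the control. Hence Taylor's formula applies to all competitors.
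- If $w$ is allowed to jump at $\widehat\tau$, the extended second variation appears in the expansion exactly as it is defined.
- On the bang arc, $w$ is negligible except near $\widehat\tau$, where the Legendre coefficient is still positive. Hence the junction needs neither a construction nor a hypothesis.

Apart from calculus, we use only weak compactness and orthogonal projection in $L^2$. The argument does not produce the Hamiltonian flow of the original proof, which has other uses, for instance in structural stability.

Section 2 states the result and Section 3 describes the change of variables. Section 4 recalls the extended second variation. Section 5 contains the proof and Section 6 an example.

## 2. Statement of the results

### 2.1. Notation

We write $L_X$ for the Lie derivative along $X$, and $[X,Y]=DY\,X-DX\,Y$ in coordinates. We set

$$f_{01}=[f_0,f_1],\qquad f_{001}=[f_0,f_{01}],\qquad f_{101}=[f_1,f_{01}].$$

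A capital letter denotes the lift of a vector field to $T^*M$, for instance $F_1(\ell)=\langle\ell,f_1\rangle$. An arrow denotes the associated Hamiltonian vector field. The junction point is $\widehat x:=\widehat\xi(\widehat\tau)$.

### 2.2. Pontryagin Maximum Principle

**Assumption 1 (normal PMP).** *There is a lift $\widehat\lambda\colon[0,\widehat T]\to T^*M$ of $\widehat\xi$ which solves $\dot\lambda=(\overrightarrow F_0+\widehat u\overrightarrow F_1)(\lambda)$ and satisfies*

$$(F_0+\widehat u(t)F_1)(\widehat\lambda(t))=\max_{|u|\le1}(F_0+uF_1)(\widehat\lambda(t))=1\quad\text{a.e.}$$

We put $\widehat\ell:=\widehat\lambda(\widehat\tau)$ and

$$\varphi(t):=F_1(\widehat\lambda(t)),\qquad R(t):=F_{101}(\widehat\lambda(t)),\qquad t\in[0,\widehat T].$$

Both functions are continuous. By the maximum condition, $\varphi\equiv0$ on $[\widehat\tau,\widehat T]$.

### 2.3. Regularity conditions

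**Assumption 2 (regular bang arc).** *$u_1\varphi(t)>0$ for $t\in[0,\widehat\tau)$.*

**Assumption 3 (strengthened generalized Legendre condition).** *$R(t)>0$ for $t\in[\widehat\tau,\widehat T]$.*

Fix a function $v_t(x)$ which equals $u_1$ for $t<\widehat\tau$, is smooth on $[\widehat\tau,\widehat T]\times M$, and satisfies $v_t(\widehat\xi(t))=\widehat u(t)$ a.e. The *reference vector field* is

$$\widehat f_t:=f_0+v_tf_1 .$$

Poggiolini and Stefani (2008) assume that a feedback singular control $v_S$ exists, and take $v_t=v_S$ on the singular arc. The choice $v_t\equiv\widehat u(t)$ is always available. Indeed, differentiating $\varphi\equiv0$ twice gives $\widehat u=-(F_{001}/F_{101})\circ\widehat\lambda$ on $[\widehat\tau,\widehat T]$, so $\widehat\lambda$ and $\widehat u$ are smooth there. Our proof works for any choice.

### 2.4. Main result

**Assumption 4 (coercivity).** *The extended second variation $J''_E$ on the singular arc, associated with $\widehat f_t$ and recalled in Section 4, is coercive.*

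**Theorem 1 (Main Theorem).** *Under Assumptions 1–4, $\widehat\xi$ is a strict strong local minimizer, in the sense of Definition 1, for the minimum time problem between $\widehat x_0$ and $\Gamma_f$.*

With $v_t=v_S$ this is Theorem 1 of Poggiolini and Stefani (2008), without their further hypothesis

$$u_1(F_{001}+u_1F_{101})(\widehat\ell)>0. \tag{J}$$

The left side of (J) equals $(1-u_1\widehat u(\widehat\tau+))R(\widehat\tau)$, so (J) says that $\widehat u$ jumps at $\widehat\tau$.

**Corollary 1.** *Let Assumptions 1–4 hold and let $\Gamma_f$ be an embedded submanifold. Then the bound on $s$ in Definition 1 can be dropped. If moreover $\widehat\xi(t)\notin\overline{\Gamma_f}$ for all $t<\widehat T$, then the lower bound on $T$ can be dropped too.*

## 3. Direct approach to strong local optimality

### 3.1. The pull-back system

Let $\widehat S_t$ be the flow of $\widehat f_t$ from time $\widehat\tau$ to time $t\in[0,\widehat T]$. It is defined near $\widehat x$, and $\widehat S_t(\widehat x)=\widehat\xi(t)$. We fix coordinates near $\widehat x$ in which $\widehat x=0$, and set

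$$g_t:=\widehat S_{t*}^{-1}f_1\circ\widehat S_t,\qquad\text{so that}\qquad g_{\widehat\tau}=f_1,\quad \dot g_t=\widehat S_{t*}^{-1}[\widehat f_t,f_1]\circ\widehat S_t .$$

The field $g_t(x)$ is continuous in $(t,x)$, and smooth on each of the two closed time intervals $[0,\widehat\tau]$ and $[\widehat\tau,\widehat T]$.

At each time, either $v_t$ is constant or $F_1(\widehat\lambda(t))=0$. Hence $\widehat\lambda$ also solves the Hamiltonian system of $F_0+v_tF_1$, which means that $\widehat\lambda(t)=\widehat\ell\circ\widehat S_{t*}^{-1}$. For the same reason, the last term in

$$[f_1,[\widehat f_t,f_1]]=f_{101}-(L^2_{f_1}v_t)f_1$$

is annihilated by $\widehat\lambda(t)$. Therefore, on both arcs,

$$\langle\widehat\ell,g_t(0)\rangle=\varphi(t),\qquad \langle\widehat\ell,[g_t,\dot g_t](0)\rangle=R(t). \tag{3}$$

Call a sequence of admissible triplets $(T_k,\xi_k,u_k)$ *approximating* if $\xi_k(T_k)=\exp s_kf_1(\widehat x_f)$ and

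$$T_k\le\widehat T,\qquad T_k\to\widehat T,\qquad s_k\to0,\qquad \max_{t\in[0,T_k]}\operatorname{dist}(\xi_k(t),\widehat\xi(t))\to0,$$

for some Riemannian distance. Theorem 1 amounts to the claim that every approximating sequence eventually satisfies $T_k=\widehat T$ and $\xi_k=\widehat\xi$.

We fix such a sequence, take $k$ large and omit the index. Constants, including those in $O(\cdot)$, do not depend on $k$ or $t$. The symbol $o(b)$ denotes a quantity bounded in norm by $\epsilon_k b$ with $\epsilon_k\to0$. The value $b=0$ is allowed.

Put $q(t):=\widehat S_t^{-1}(\xi(t))$ and $\nu(t):=u(t)-v_t(\xi(t))$. Then $\nu$ is uniformly bounded, $q\to0$ uniformly, and

$$\dot q=\nu\,g_t(q),\qquad q(0)=0. \tag{4}$$

### 3.2. The transformed trajectory

We integrate $-\nu$ forward on the bang arc and backward on the singular arc:

$$w(t):=\begin{cases}-\displaystyle\int_0^t\nu\,dr, & t\in[0,\widehat\tau),\\[2mm] -s+\displaystyle\int_t^T\nu\,dr, & t\in[\widehat\tau,T],\end{cases}\qquad\quad w_0:=w(\widehat\tau)-w(\widehat\tau-).$$

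Both $\nu$ and $w$ are extended by zero to $(T,\widehat T]$.

**Lemma 3.1.** *$\|w\|_\infty\to0$, and hence $w_0\to0$.*

*Proof.* First, $g_t(0)\ne0$ for almost every $t$. On $[0,\widehat\tau)$ this follows from (3) and Assumption 2. On $[\widehat\tau,\widehat T]$, the vectors $g_t(0)$ and $\dot g_t(0)$ cannot both vanish, since otherwise $[g_t,\dot g_t](0)=0$ and $R(t)=0$. So the zeros of $t\mapsto g_t(0)$ are isolated there.

Let $\bar\nu$ be a weak limit in $L^2$ of a subsequence of the functions $\nu$. Passing to the limit in the integral form of (4) gives

$$\int_0^t\bar\nu(r)g_r(0)\,dr=0\qquad\text{for all }t<\widehat T,$$

so $\bar\nu=0$ a.e. Thus the whole sequence $\nu$ tends weakly to zero. Its primitives $\int_0^t\nu\,dr$ tend to zero pointwise and are equi-Lipschitz, so they tend to zero uniformly. Since $s\to0$, the claim follows. ∎

By Lemma 3.1, the curve

$$\eta(t):=\exp\big(w(t)g_t\big)(q(t)),\qquad t\in[0,T],$$

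is well defined and tends to $0$ uniformly. It is Lipschitz on $[0,\widehat\tau)$ and on $[\widehat\tau,T]$.

**Lemma 3.2.** *Almost everywhere on $[0,T]$,*

$$\dot\eta=w\,\dot g_t(\eta)+\tfrac12w^2\,[\dot g_t,g_t](\eta)+O(|w|^3). \tag{5}$$

*Moreover,*

$$\eta(0)=0,\qquad \eta(\widehat\tau)=\exp(w_0f_1)\big(\eta(\widehat\tau-)\big),\qquad \eta(T)=\widehat S_T^{-1}(\widehat x_f). \tag{6}$$

*Proof.* Let $E(t,r,x):=\exp(rg_t)(x)$. Both $\partial_rE$ and $\partial_xE\,g_t(x)$ equal $g_t(E)$. By (4) and $\dot w=-\nu$,

$$\dot\eta=\partial_tE(t,w,q)+(\dot w+\nu)g_t(\eta)=\partial_tE(t,w,q).$$

At $r=0$ we have $E=x$, $\partial_rE=g_t$ and $\partial_r^2E=Dg_t\,g_t$. Taylor's formula in $r$, applied to $\partial_tE$, therefore gives

$$\dot\eta=w\,\dot g_t(q)+\tfrac12w^2\big(D\dot g_t\,g_t+Dg_t\,\dot g_t\big)(q)+O(|w|^3).$$

Substituting $q=\eta-w\,g_t(\eta)+O(w^2)$ changes the sign of the term $D\dot g_t\,g_t$ and yields (5).

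The first two identities in (6) follow from $w(0)=0$ and $g_{\widehat\tau}=f_1$. Finally, $\widehat S_T$ carries $g_T$ to $f_1$ and $w(T)=-s$, so $\widehat S_T(\eta(T))=\exp(-sf_1)(\xi(T))=\widehat x_f$. ∎

## 4. The extended second variation

We recall the definition from Poggiolini and Stefani (2008, Section 4), which goes back to Stefani (2004). Let $\beta$ be a smooth function near $0$ with

$$\beta(0)=0,\qquad d\beta(0)=-\widehat\ell,\qquad L_{f_1}\beta\equiv0,$$

and let $Q(t)$ be the differential at $0$ of the function $L_{\dot g_t}\beta$. By (3), on both arcs,

$$L_{\dot g_t}\beta(0)=-\dot\varphi(t),\qquad L_{[\dot g_t,g_t]}\beta(0)=R(t). \tag{7}$$

For $e=(w_0,w)$ in the Hilbert space $\mathcal E:=\mathbb R\times L^2([\widehat\tau,\widehat T],\mathbb R)$, define

$$\zeta_e(t):=w_0f_1(0)+\int_{\widehat\tau}^tw(r)\,\dot g_r(0)\,dr,\qquad J''_E[e]^2:=\int_{\widehat\tau}^{\widehat T}\Big(\tfrac12Rw^2+w\,Q\zeta_e\Big)dt .$$

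Assumption 4 means that, for some $c>0$,

$$J''_E[e]^2\ge c\|e\|^2\qquad\text{whenever }\zeta_e(\widehat T)=0 .$$

The existence of $\beta$ is no additional restriction. If $f_1(0)=0$, then $e=(1,0)$ violates coercivity whatever $Q$ is. If $f_1(0)\ne0$, a linear function in coordinates that straighten $f_1$ will do, because $\langle\widehat\ell,f_1(0)\rangle=0$.

The following standard consequence of coercivity allows an error in the final constraint.

**Lemma 4.1.** *There is $C>0$ such that, for all $e\in\mathcal E$,*

$$J''_E[e]^2\ge c\|e\|^2-C\|e\|\,|\zeta_e(\widehat T)| .$$

*Proof.* Let $\mathcal N$ be the kernel of the bounded linear map $e\mapsto\zeta_e(\widehat T)\in\mathbb R^n$. Write $e=e'+e''$ with $e'\in\mathcal N$ and $e''\in\mathcal N^\perp$. The map is injective on the finite-dimensional space $\mathcal N^\perp$, so $\|e''\|\le C_1|\zeta_e(\widehat T)|$. Since $J''_E$ is a bounded quadratic form,

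$$J''_E[e]^2\ge J''_E[e']^2-C_2\|e\|\|e''\|\ge c\|e\|^2-(c+C_2)\|e\|\|e''\| .\qquad∎$$

## 5. Proof of the Main Theorem

For the approximating sequence of Section 3, set

$$\theta:=\widehat T-T\ge0,\qquad \rho:=\Big(w_0^2+\int_0^Tw^2\,dt\Big)^{1/2},\qquad A:=\int_0^{\widehat\tau}|\varphi|\,|\dot w|\,dt .$$

By Lemma 3.1, $\rho\to0$. By (5) and (6), $|\dot\eta|=O(|w|)$ and the jump of $\eta$ is $O(|w_0|)$. Hence $\|\eta\|_\infty=O(\rho)$.

**Step 1: the expansion.** We compute $\beta(\eta(T))$ in two ways.

Since $L_{f_1}\beta\equiv0$, (6) shows that $\beta\circ\eta$ has no jump at $\widehat\tau$. We integrate its derivative, using (5) and (7):

$$\beta(\eta(T))=-\int_0^Tw\dot\varphi\,dt+\int_0^T\Big(\tfrac12Rw^2+w\,Q\eta\Big)dt+o(\rho^2).$$

Indeed, the error in the integrand is $O(|w||\eta|^2+w^2|\eta|+|w|^3)$, whose integral is $O(\rho^3+\|w\|_\infty\rho^2)$.

Now $w(0)=0$, and $\varphi\equiv0$ on $[\widehat\tau,\widehat T]$. On the bang arc $\dot w=u_1-u$, so $\varphi\dot w\ge0$ there, by Assumption 2 and $|u|\le1$. Integration by parts gives

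$$-\int_0^Tw\dot\varphi\,dt=\int_0^{\widehat\tau}\varphi\dot w\,dt=A .$$

On the other hand, the curve $t\mapsto\widehat S_t^{-1}(\widehat x_f)$ reaches $0$ at time $\widehat T$ with velocity $-\widehat S_{\widehat T*}^{-1}\widehat f_{\widehat T}(\widehat x_f)$. On this vector $d\beta(0)$ takes the value $\langle\widehat\lambda(\widehat T),\widehat f_{\widehat T}(\widehat x_f)\rangle=1$. So (6) gives

$$\eta(T)=O(\theta),\qquad \beta(\eta(T))=-\theta+O(\theta^2)\le-\tfrac12\theta .$$

Comparing the two computations, we obtain

$$\tfrac12\theta+A+\int_0^T\Big(\tfrac12Rw^2+w\,Q\eta\Big)dt\le o(\rho^2). \tag{8}$$

The integral is $O(\rho^2)$, and $\theta$ and $A$ are non-negative. Hence

$$\theta=O(\rho^2),\qquad A=O(\rho^2). \tag{9}$$

**Step 2: the bang arc.** Let $0<a<\widehat\tau$. On $[0,a]$ the function $|\varphi|$ has a positive minimum, and $w(0)=0$. By (9), there is a constant $C_a$ with

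$$|w|\le C_a\rho^2\quad\text{on }[0,a]. \tag{10}$$

By the Cauchy–Schwarz inequality on $[a,\widehat\tau]$,

$$\int_0^{\widehat\tau}|w|\,dt\le aC_a\rho^2+\sqrt{\widehat\tau-a}\;\rho .$$

Since $\rho\to0$ and $a$ is arbitrary, $\int_0^{\widehat\tau}|w|\,dt=o(\rho)$. Consequently,

$$\eta(\widehat\tau-)=o(\rho),\qquad \int_0^{\widehat\tau}w\,Q\eta\,dt=o(\rho^2). \tag{11}$$

As $R$ is continuous and $R(\widehat\tau)>0$, we can fix $a$ so that $R\ge\frac12R(\widehat\tau)$ on $[a,\widehat\tau]$. By (10), $\int_0^aw^2\,dt=O(\rho^4)$. Therefore

$$\int_0^{\widehat\tau}\Big(\tfrac12Rw^2+w\,Q\eta\Big)dt\ge\tfrac14R(\widehat\tau)\int_0^{\widehat\tau}w^2\,dt+o(\rho^2). \tag{12}$$

**Step 3: the singular arc.** Let $e:=(w_0,w|_{[\widehat\tau,\widehat T]})\in\mathcal E$, so that $\|e\|\le\rho$. By (6), (11) and (5),

$$\eta(\widehat\tau)=w_0f_1(0)+o(\rho),\qquad \dot\eta=w\,\dot g_t(0)+O(|w||\eta|+w^2).$$

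Integrating, we get $\eta=\zeta_e+o(\rho)$ uniformly on $[\widehat\tau,T]$. Since $w=0$ after time $T$, and $\eta(T)=O(\theta)=O(\rho^2)$, it follows that

$$\zeta_e(\widehat T)=\zeta_e(T)=o(\rho).$$

Lemma 4.1 now gives

$$\int_{\widehat\tau}^T\Big(\tfrac12Rw^2+w\,Q\eta\Big)dt=J''_E[e]^2+o(\rho^2)\ge c\|e\|^2+o(\rho^2). \tag{13}$$

**Conclusion.** We have $\rho^2=\|e\|^2+\int_0^{\widehat\tau}w^2\,dt$. Inserting (12) and (13) in (8) yields

$$\tfrac12\theta+\min\{c,\tfrac14R(\widehat\tau)\}\,\rho^2\le o(\rho^2).$$

Hence $\theta=\rho=0$ for all large $k$. Then $T=\widehat T$ and $\nu=-\dot w=0$ a.e. By (4), $q\equiv0$, that is, $\xi=\widehat\xi$. This proves Theorem 1. ∎

*Proof of Corollary 1.* Take $\mathcal V$ and $\varepsilon$ from Theorem 1. If $\Gamma_f$ is embedded, then $\{\exp sf_1(\widehat x_f):|s|<\varepsilon\}$ contains $\Gamma_f\cap\mathcal O$ for some neighborhood $\mathcal O$ of $\widehat x_f$ in $M$. Shrink $\mathcal V$ and choose $\varepsilon'\in(0,\varepsilon]$ so that $(t,x)\in\mathcal V$ and $\widehat T-\varepsilon'<t\le\widehat T$ imply $x\in\mathcal O$. The bound on $s$ is then automatic.

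Under the second hypothesis, the closed set $(-\infty,\widehat T-\varepsilon']\times\overline{\Gamma_f}$ does not meet the graph of $\widehat\xi$. After removing it from $\mathcal V$, the lower bound on $T$ is automatic as well. ∎

## 6. An example

On $M=\mathbb R^2$ let

$$f_0=b(x_2)\,\partial_1+\cos x_1\,\partial_2,\qquad f_1=\partial_1,$$

where either $b(x_2)=x_2^2-1$ and $\widehat T=\widehat\tau+1$, or $b\equiv0$ and $\widehat T=\widehat\tau+2$. Then $f_{101}=\cos x_1\,\partial_2$, and the adjoint equations are

$$\dot p_1=p_2\sin x_1,\qquad \dot p_2=-p_1b'(x_2).$$

On $[\widehat\tau,\widehat T]$ there is the singular extremal

$$\widehat\xi(t)=(0,t-\widehat\tau),\qquad p=(0,1),\qquad \widehat u(t)=-b(t-\widehat\tau),$$

along which $R\equiv1$. We continue it backward with $u_1=1$ for a short time $\widehat\tau$. On $[0,\widehat\tau)$ we find successively $x_2<0$, $\dot x_1=1+b(x_2)>0$, $x_1<0$, $\dot p_1<0$ and $\varphi=p_1>0$. So Assumptions 1–3 hold.

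Take $v_t=-b(x_2)$ on the singular arc. There $\widehat f_t=\cos x_1\,\partial_2$ and $\dot g_t=\sin x_1\,\partial_2$, so $\zeta_e\equiv w_0\partial_1$. The constraint $\zeta_e(\widehat T)=0$ forces $w_0=0$, and then $J''_E[e]^2=\frac12\int w^2\,dt$. So Assumption 4 holds too.

**A continuous junction.** For $b(x_2)=x_2^2-1$, the singular control is $1-(t-\widehat\tau)^2$. Thus $\widehat u$ is continuous and (J) fails, while Theorem 1 applies.

**The two bounds in Definition 1.** For $b\equiv0$, condition (J) holds and $v_S\equiv0$ is a feedback singular control. So all the hypotheses of Poggiolini and Stefani (2008) are satisfied. They remain satisfied on the following quotients of $\mathbb R^2$.

- On the cylinder $\mathbb R^2/\mathbb Z(0,1)$, the target $\Gamma_f$ is a closed embedded line and $\widehat\xi(\widehat T-1)=\widehat x_f$.
- On the torus $\mathbb R^2/(\mathbb Z(0,1)+\mathbb Z(2\pi,\alpha))$, with $\alpha$ irrational, $\Gamma_f$ meets the circle $x_1=0$ in a dense set. Hence $\widehat\xi(t)\in\Gamma_f$ for times $t<\widehat T$ arbitrarily close to $\widehat T$.

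In both cases a restriction of $\widehat\xi$ is a faster admissible trajectory whose graph lies in every $\mathcal V$. The cylinder shows that the lower bound on $T$ is needed in general, and the torus shows the same for the bound on $s$.
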